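# Detecting Nonlinearity in Network Vector Autoregression: Minimax Rates on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small a nonlinear network effect can be detected in the nonparametric network vector autoregression of Yang, Song and Yu, with $N$ nodes, $T$ periods and standard normal errors. The answer is an explicit index $\mathcal R$ of the network, the number of periods and the smoothness. Suppose that the momentum effect is linear, the nonlinearity is Hölder smooth and confined to a known interval, and $T$ exceeds a constant. Then the minimax $L^2$ separation rate is $\mathcal R^{-1/2}(NT)^{o(1)}$ on every network. Averaging over many neighbors slows this rate, whereas hubs can make it polynomially faster than the classical nonparametric testing rate. For fixed $T$, the best rate over all networks is exactly of order $(\log N)/\sqrt N$. It is attained when the exclusive audiences of the hubs obey Zipf's law. There, two cross-sections suffice, the momentum function may be unknown and Lipschitz, and the nonlinearity need only be bounded.

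Keywords: *Minimax testing, Network autoregression, Power law, Specification test.*

JEL Classification: C12, C14, C32

## 1 Introduction

Empirical studies of spillovers usually take the influence of neighbors to be linear, as in the network autoregression (NAR) of Zhu et al. (2017). When a specification test accepts linearity, one needs to know which departures the data could have revealed. In a network, this depends on who follows whom.

Consider the model of Yang, Song and Yu (henceforth YSY), in which a node responds to the average of an unknown function $f_1$ of its neighbors' lagged outcomes. Their Lagrange multiplier test with $J$ sieve terms has power against local alternatives of size $J^{1/4}(NT)^{-1/2}$ along a fixed direction. For smoothness $\mu$, their Assumption 5′(iii) makes this size larger than $(NT)^{-1/2+1/(8\mu)}$. Their simulations show power falling with network density. They do not ask what the best test can achieve.

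A social media platform illustrates the two forces at work. A user who follows many accounts averages the nonlinearity away. An account with many devoted followers does the opposite: they all respond to the same value of $f_1$, which is therefore measured precisely. A few large accounts reveal weak, widespread nonlinearity, and many small ones reveal strong, localized nonlinearity.

In ordinary regression with $n$ observations, the optimal testing rate is $n^{-2\mu/(4\mu+1)}$ (Ingster, 1993; see also Guerre and Lavergne, 2005). Linearity tests for network and spatial models include Armillotta and Fokianos (2023) and Gupta et al. (2024). The cost of neighborhood averaging for linear peer effects was quantified by Hayes and Levin (2024) and Wang and Jadbabaie (2025). The closest minimax results concern sparse signals in regression, or under heteroscedastic or structured correlated noise (Ingster et al., 2010; Chhor et al., 2022; Kotekal and Gao, 2021). Replicated observations are used for testing in arXiv:2612.49824. To our knowledge, no earlier work gives the detection rate for a nonlinear network effect as a function of the network.

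We obtain that rate for standard normal errors, with no sparsity, mixing or eigenvalue condition on the network. Theorem 1 is a lower bound for every network and every $T$. Theorem 2 matches it up to a subpolynomial factor when the momentum effect is linear, the nonlinearity has known compact support, and $T$ exceeds a constant. Theorem 3 identifies, up to constants, the best rate that any network allows for fixed $T$.

Several tools are borrowed. The lower bound uses the truncated second moment method (Ingster et al., 2010) and decoupling (de la Peña and Giné, 1999). Our centered instruments are in the spirit of Borusyak and Hull (2023). The benefit of Zipf's law parallels Levin's work investment strategy in property testing (Goldreich, 2017). The proof of Theorem 3 uses the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001).

Section 2 presents the model, the index and a test. Section 3 gives the minimax rate and examples. Section 4 treats the most informative networks, and Section 5 concludes. All proofs are in the Appendix.

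**Notation.** Functions act on vectors coordinatewise. We write $\|\cdot\|$ for Euclidean and $L^2$ norms, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. The standard normal density is $\phi$, and $\ell=\log(NT)$. Constants $c,C>0$ may change between lines and depend only on quantities declared fixed. Limits are taken as $NT\to\infty$, uniformly over networks and parameters.

## 2 Model and testing procedure

### 2.1 Model and hypotheses

Let $A$ be a binary adjacency matrix with zero diagonal and out-degrees $n_i\ge1$. Let $W=(w_{ij})$ be its row normalization. We observe $\mathbb Y_0,\dots,\mathbb Y_T\in\mathbb R^N$ from the stationary solution of

$$\mathbb Y_t=Wf_1(\mathbb Y_{t-1})+f_2(\mathbb Y_{t-1})+\mathbb Z\gamma+\mathcal E_t. \tag{1}$$

Fix $\mu\ge1$, $\eta,\kappa\in(0,1)$, $C_0\ge 1$ and the covariate dimension $d_Z$. The next two assumptions hold throughout.

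**Assumption 1.** *The errors are i.i.d. $N(0,1)$. The rows $Z_i$ of $\mathbb Z$ are nonrandom with first entry one, and $\|Z_i\|,\|\gamma\|\le C_0$.*

**Assumption 2.** *$f_1(y)=\rho_1y+g(y)$, where $g$ is measurable and $|g|\le1$. Also, $g(0)=f_2(0)=0$ and $|\rho_1|+\mathrm{Lip}(f_2)\le\kappa$.*

The transition density is bounded below on compact sets, and the maximum norm satisfies a geometric drift condition. Hence the stationary law exists and is unique (Meyn and Tweedie, 2009). Let $\mathcal F_t$ denote the history up to time $t$, and write

$$X_t=\mathbb Y_{t-1}=m_t+\mathcal E_{t-1},$$

where $m_t$ is $\mathcal F_{t-2}$-measurable. Iterating (1) coordinatewise gives

$$\mathbb E\,m_{jt}^2\le C. \tag{2}$$

Let $d(g)$ be the $L^2[0,1]$ distance from $g$ to the affine functions. Let $\mathcal H_\mu$ consist of the functions on $\mathbb R$ that vanish outside $[0,1]$ and have $\mu$-Hölder norm at most one. We study both null hypotheses of YSY that involve $f_1$.

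* **Problem I.** The null $H_0^\dagger$ is that $g=0$ and $f_2(y)=\rho_2y$. Under the alternative, $f_2$ is linear, $g\in\mathcal H_\mu$ and $d(g)\ge\delta$.
* **Problem II.** The null $H_0^n$ is that $g=0$, and the alternative is that $d(g)\ge\delta$. Only Assumptions 1–2 are imposed.

Let $\delta_{\rm I}$ and $\delta_{\rm II}$ be the infima of the $\delta$ for which some test has maximal type I error plus maximal type II error at most $\eta$. Both hypotheses are larger in Problem II, so $\delta_{\rm I}\le\delta_{\rm II}$.

### 2.2 The detection index

Let $w_j$ be the $j$th column of $W$, and call $s_j=\|w_j\|^2$ the strength of node $j$. Label the nodes so that $s_1\ge\dots\ge s_N$, and put $s_j=0$ for $j>N$. Let $W_h$ be $W$ with its first $h$ columns set to zero, and define

$$M_h=W_h^\top W_h,\qquad S_h=T\,\mathrm{tr}\,M_h,\qquad F_h=\sqrt T\,\|M_h\|_F.$$

Then $S_0=T\sum_i1/n_i$ and $\|M_h\|_{op}\le F_h\le S_h\le NT$. For integers $k\ge1$ and $h=\lfloor k/T\rfloor$, put

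$$R(k)=k^{2\mu+1}+ks_{h+1}+F_h+kS_h^{\frac{2\mu}{2\mu+1}}+k^{\frac1{4\mu+1}}S_h^{\frac{4\mu}{4\mu+1}},\qquad \mathcal R=\min_{k\ge1}R(k). \tag{3}$$

Note that $1\le\mathcal R\le5NT$.

To interpret (3), take a nonlinearity that occupies a fraction $1/k$ of the interval. The $h$ strongest nodes may never visit it. The first term reflects the limit that smoothness places on its height. The other four correspond to detection through one node's audience, through comovement of outcomes, through one sieve coefficient, and through many sieve coefficients together.

### 2.3 A test for arbitrary networks

Sieve terms $v(X_{jt})$ have unknown conditional means, which survive averaging and can swamp the signal on dense networks. The following lemma removes them without changing $v$ on the support of $g$. Put $\Lambda=\exp(C_1\sqrt\ell)$ for a large absolute constant $C_1$.

**Lemma 1.** *For large $NT$, there is a linear map $v\mapsto\tilde v$ from $L^2[0,1]$ to $L^2(\mathbb R)$ such that $\tilde v=v$ on $[0,1]$ and $\|\tilde v\|^2\le\Lambda\|v\|^2$. Moreover, for $\epsilon\sim N(0,1)$ and every $x$,*

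$$|\mathbb E\,\tilde v(x+\epsilon)|+|\mathbb E\,\epsilon\tilde v(x+\epsilon)|\le(NT)^{-20}\|v\|.$$

Fit the linear model to periods $t\le T_1=\lfloor T/2\rfloor$ by least squares, subject to the parameter bounds in Assumptions 1–2. Let $e_t$ be the resulting residual vectors for all $t\le T$. Among the periods $T_1+2,T_1+4,\dots$, let $\mathcal T_1$ contain the first $\lfloor T/8\rfloor$ and $\mathcal T_2$ the next $\lfloor T/8\rfloor$. Put $\mathcal T=\mathcal T_1\cup\mathcal T_2$.

Let $\mathcal V_J$ be the piecewise polynomials of degree less than $\mu$ on $J$ equal cells of $[0,1]$. Equip it with the cellwise orthonormal Legendre basis, and let $P_J$ be the projection onto it. For $v\in\mathcal V_J$, define

$$U_i(v)=\sum_{t\in\mathcal T_i}\tilde v(X_t)^\top W_h^\top e_t,\qquad V(v)=\sum_{t\in\mathcal T_2}\|W_h\tilde v(X_t)\|^2.$$

We identify the linear functional $U_i$ with an element of $\mathcal V_J$. The test rejects if any of the following occurs.

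* **(R1)** $(w_j^\top e_t)^2>\Lambda s_j$ for some $j$ and some $t\in\mathcal T$.
* **(R2)** $\sum_{t\in\mathcal T}(\|W_h^\top e_t\|^2-\mathrm{tr}\,M_h)>\Lambda F_h$ for some $h<N$.
* **(R3)** $U_2(v)^2>\Lambda^3S_h$ and $V(v)\le\Lambda^2S_h$ for some $h<N$ and $J\le NT$, where $v$ is a basis function or $v=U_1/\|U_1\|$.

## 3 Minimax properties

**Theorem 1.** *Fix $\zeta>0$. For every network and every $T\ge1$, provided that $NT$ is large,*

$$\delta_{\rm II}\ge\delta_{\rm I}\ge c\min\{\mathcal R^{-1/2},(NT)^{-\zeta}\}.$$

The proof takes $\rho_1=0$, $f_2=0$, $\gamma=0$ and functions $g$ with a small Lipschitz constant. The bound therefore persists under the contraction condition of YSY, and when all nuisance parameters are known to vanish.

**Theorem 2.** *There are constants $T_0$ and $C$ such that, for every network with $T\ge T_0$ and $NT$ large, the test of Section 2.3 achieves*

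$$\delta_{\rm I}\le\mathcal R^{-1/2}\exp\big(C\sqrt{\log NT}\big).$$

*Consequently, $\delta_{\rm I}=\mathcal R^{-1/2}(NT)^{o(1)}$ uniformly over networks and $T\ge T_0$.*

**Corollary 1.** *Let $T\ge T_0$.*

*(i) If the column sums of $W$ are bounded by a fixed constant, then*

$$\delta_{\rm I}=\Big(T\sum_i1/n_i\Big)^{-2\mu/(4\mu+1)}(NT)^{o(1)}.$$

*(ii) Fix $T$ and $\beta>0$. Suppose that all out-degrees equal one, and that the $j$th largest in-degree is within one of $Nj^{-\beta}/\sum_{l\le N}l^{-\beta}$. Then $\delta_{\rm I}=N^{-r(\beta)+o(1)}$, where*

$$r(\beta)=\begin{cases}2\mu/(4\mu+1),&\beta\le4\mu/(4\mu+1),\\ \beta/2,&4\mu/(4\mu+1)\le\beta\le1,\\ (2\mu+1)/(4\mu+2\beta),&\beta\ge1.\end{cases}$$

*(iii) For large $N$, the maximum of $\mathcal R$ over networks equals $N\sqrt T+(NT)^{4\mu/(4\mu+1)}$ up to a factor $O(\log N)$.*

The exponent in (ii) peaks at the parametric value $1/2$ exactly at Zipf's law, $\beta=1$. It falls below the classical exponent once $\beta>3/2+1/(4\mu)$. By (iii), a polynomial gain over the classical rate requires $T\ll N^{2/(4\mu-1)}$.

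**Remark 1.** In the block model simulated by YSY, out-degrees are of order $N^{3/4}$, so $S_0\asymp TN^{1/4}$. Their Table 3 agrees qualitatively with (i). For DGP 4, with $J=4$ and at the 10% level, doubling $N$ moves the power against nonlinear $f_1$ from 0.330 to 0.339. Doubling $T$ moves it to 0.550.

**Remark 2.** Degrees do not determine the rate. Appendix C gives two networks with identical in-degrees and out-degrees whose indices differ by a power of $N$.

## 4 The most informative networks

We now fix $T$ and ask how far any network can improve the rate. The next assumption may hold under any labeling of the nodes.

**Assumption 3.** *Call the nodes $1,\dots,N_0=\lfloor N/\log^2N\rfloor$ hubs. For a fixed $c_0>0$, each hub $j$ has at least $c_0N/(j\log N)$ followers who are not hubs and follow nobody else.*

Such networks exist for $c_0=1/2$ and all large $N$.

The following test uses only $X=\mathbb Y_0$ and $\mathbb Y_1$. Let $\tau_j=\sqrt{j/N}\log N\le1$, and divide $[0,1]$ into $K_j=\lceil1/\tau_j\rceil$ equal bins. Let $n_{jb}$ count those exclusive followers $i$ of hub $j$ for which $X_i$ lies in bin $b$. Discard the hub if one of its bins is empty. Otherwise, average $Y_{i1}$ and $Z_i$ within bins and then equally across bins, obtaining $\bar Y_j$ and $\bar Z_j$. Put

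$$\sigma_j^2=K_j^{-2}\sum_bn_{jb}^{-1},\qquad r_j=K_j^{-1}+2\sigma_j\sqrt{\log N}.$$

Reject if no $(\rho,b)\in\mathbb R^{1+d_Z}$ satisfies

$$|\bar Y_j-\rho X_j-\bar Z_j^\top b|\le r_j\quad\text{for all retained hubs }j. \tag{4}$$

This is a linear feasibility problem.

**Theorem 3.** *Fix $T\ge1$ and let $N$ be large.*

*(i) On every network, $\delta_{\rm II}\ge\delta_{\rm I}\ge c(\log N)/\sqrt N$.*

*(ii) Under Assumption 3, test (4) achieves $\delta_{\rm I}\le\delta_{\rm II}\le C(\log N)/\sqrt N$.*

On these networks, neither knowing that $f_2$ is linear nor imposing any fixed Hölder smoothness on $g$ improves the rate.

## 5 Conclusion

With standard normal errors, the index (3) bounds the power of all linearity tests in the nonparametric NAR model. It gives the exact rate exponent for Problem I once $T$ exceeds a constant. For fixed $T$, Zipf audiences attain the best rate that any network permits.

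We have not extended Theorem 2 to a nonparametric momentum function or to nonlinearities of unbounded support. The subpolynomial gap on general networks and the case of an unknown error distribution also remain open.

## References

Armillotta, M. and Fokianos, K. (2023), 'Nonlinear network autoregression', *Annals of Statistics* **51**, 2526–2552.

Borusyak, K. and Hull, P. (2023), 'Nonrandom exposure to exogenous shocks', *Econometrica* **91**, 2155–2185.

Chhor, J., Mukherjee, R. and Sen, S. (2022), 'Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates', arXiv:2211.08580.

Clarkson, K. L. (1995), 'Las Vegas algorithms for linear and integer programming when the dimension is small', *Journal of the ACM* **42**, 488–499.

de la Peña, V. H. and Giné, E. (1999), *Decoupling*, Springer.

Gärtner, B. and Welzl, E. (2001), 'A simple sampling lemma: analysis and applications in geometric optimization', *Discrete & Computational Geometry* **25**, 569–590.

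Goldreich, O. (2017), *Introduction to Property Testing*, Cambridge University Press.

Guerre, E. and Lavergne, P. (2005), 'Data-driven rate-optimal specification testing in regression models', *Annals of Statistics* **33**, 840–870.

Gupta, A., Lee, J. and Rossi, F. (2024), 'Testing linearity of spatial interaction functions à la Ramsey', arXiv:2412.14778.

Hayes, A. and Levin, K. (2024), 'Minimax rates for the linear-in-means model reveal an identifiability-estimability gap', arXiv:2410.10772.

Ingster, Y. I. (1993), 'Asymptotically minimax hypothesis testing for nonparametric alternatives I–III', *Mathematical Methods of Statistics* **2**.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010), 'Detection boundary in sparse regression', *Electronic Journal of Statistics* **4**, 1476–1526.

Kotekal, S. and Gao, C. (2021), 'Minimax rates for sparse signal detection under correlation', arXiv:2110.12966.

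Meyn, S. and Tweedie, R. L. (2009), *Markov Chains and Stochastic Stability*, 2nd edn, Cambridge University Press.

Nazarov, F. L. (1993), 'Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type', *Algebra i Analiz* **5**(4), 3–66.

'Replication and adaptive sampling in tests for representation loss', arXiv:2612.49824.

Wang, W. W. and Jadbabaie, A. (2025), 'Weak identification in peer effects estimation', arXiv:2508.04897.

Yang, Z., Song, X. and Yu, J., 'Nonparametric network vector autoregression', manuscript.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017), 'Network vector autoregression', *Annals of Statistics* **45**, 1096–1123.

# Appendix

## A Auxiliary Lemmas

*Proof of Lemma 1.* Nazarov (1993) shows that, for $f\in L^2(\mathbb R)$ and sets $E,E'$ of finite measure,

$$\|f\|^2\le Ce^{C|E||E'|}\Big(\int_{E^c}|f|^2+\int_{E'^c}|\hat f|^2\Big),$$

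with $C$ absolute. Let $\Pi$ project onto angular frequencies larger than $\Omega=10\sqrt\ell$ in absolute value. By this inequality, the compression $K$ of $\Pi$ to $L^2[0,1]$ is bounded below by $e^{-C\Omega}$.

Put $\tilde v=\Pi K^{-1}v$. Then $\tilde v=v$ on $[0,1]$ and $\|\tilde v\|^2=\langle K^{-1}v,v\rangle\le\Lambda\|v\|^2$. The two expectations in the lemma total at most $\|\tilde v\|(\|\Pi\phi\|+\|\Pi\phi'\|)\le C\|\tilde v\|e^{-\Omega^2/4}$. □

Diagonalizing the covariance shows that every Gaussian vector $G$, centered or not, satisfies

$$\mathbb Ee^{-\lambda\|G\|^2}\le(1+2\lambda\mathbb E\|G\|^2)^{-1/2},\qquad\lambda>0. \tag{5}$$

In Problem I the residuals are $e_t=u_t+\mathcal E_t$, where

$$u_t=Wg(X_t)+(\Delta_1W+\Delta_2I)X_t+\mathbb Z\Delta_3.$$

The estimation error $\Delta$ is bounded and $\mathcal F_{T_1}$-measurable.

**Lemma 2.** *Under $H_0^\dagger$ with $T\ge8$, $\sum_{t\le T}\|u_t\|^2=O_p(\ell)$.*

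*Proof.* For nonrandom $\Delta$, the variable $\exp\sum_{t\le T_1}(-u_t^\top\mathcal E_t/2-\|u_t\|^2/8)$ has mean one. A net of mesh $(NT)^{-2}$ shows that its exponent is at most $O_p(\ell)$ uniformly in $\Delta$. At the least squares estimate, the exponent is at least $\sum_{t\le T_1}\|u_t\|^2/8$. This sum is therefore $O_p(\ell)$.

By (2), $\mathrm{tr}\,W=0$ and $\|W\|_F^2\le N$,

$$\sum_{t\le T_1}u_t^\top\mathcal E_{t-1}=\Delta_2NT_1+O_p(\sqrt{NT}).$$

Cauchy–Schwarz gives $NT\Delta_2^2=O_p(\ell)$, so the term $\Delta_2X_t$ can be dropped. Let $\bar X$ be the average of $X_t$ over $t\le T_1$, and let $Q=\sum_{t\le T_1}\|W(X_t-\bar X)\|^2$. We have shown that

$$T_1\|\Delta_1W\bar X+\mathbb Z\Delta_3\|^2+\Delta_1^2Q=O_p(\ell).$$

For lags $s\le T_1/2$, stationarity gives $(T_1/2)\,\mathbb E\|W(X_{t+s}-X_t)\|^2\le4\mathbb EQ$. The triangle inequality extends this to $s\le T$ with a larger constant. Hence $\sum_{t\le T}\|W(X_t-\bar X)\|^2=O_p(\mathbb EQ)$. The null process is Gaussian, so (5) gives $\mathbb EQ/Q=O_p(1)$. The lemma follows. □

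**Lemma 3.** *In Problem I, suppose that $|g|\ge a'>0$ on a set $\mathcal X\subset[0,1]$ of measure at least $p/2$. Let $\omega_j\in[0,1]$ satisfy $Tp\sum_j\omega_j\ge\Lambda$. Suppose that finitely many nonrandom matrices $B_l$ satisfy*

$$\max_l\sum_{j\in\mathcal I}\|B_lw_j\|^2\ge\lambda\min\Big\{1,\sum_{j\in\mathcal I}\omega_j\Big\}\quad\text{for every set of nodes }\mathcal I.$$

*If $T\ge T_0$ and $NT$ is large, there are variables $\Xi_t\in[0,1]$ such that*

$$\max_l\|B_lu_t\|^2\ge ca'^2\lambda\,\Xi_t,\qquad \mathbb P\Big(\sum_{t\in\mathcal T}\Xi_t\ge1\Big)\ge1-\eta/2.$$

*If every $\omega_j$ is zero or one, then so is every $\Xi_t$.*

*Proof.* Call a period good if the nodes with $|m_{jt}|\le L$ carry at least half of $\sum_j\omega_j$. By (2) and Markov's inequality, we can fix $L$ so that at least half of the periods in $\mathcal T$ are good with probability at least $1-\eta/4$.

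For such a node, the conditional density of $X_{jt}$ on $[0,3]$ is at least $\alpha=\phi(L+3)$. On an enlarged space, we may therefore declare these nodes active independently, each with probability $3\alpha|\mathcal X|\ge\alpha p$. An active node has $X_{jt}=x_j+\iota_j$, where $x_j$ and $\iota_j$ are independent and uniform on $\mathcal X$ and $\{0,1,2\}$.

Let $\mathcal I$ be the active set, and let $B_l$ attain the maximum for it. Condition on everything up to time $t-1$ except the $\iota_j$. Then $B_lu_t$ is a sum of independent vectors. The $j$th has second difference $g(x_j)B_lw_j$ in $\iota_j$, because the linear terms cancel and $g$ vanishes beyond one. The total variance is thus at least $a'^2\sum_{j\in\mathcal I}\|B_lw_j\|^2/18$.

Each centered summand is bounded by $\sqrt3$ times its root mean square, so $\mathbb E\|B_lu_t\|^4\le C(\mathbb E\|B_lu_t\|^2)^2$. By the Paley–Zygmund inequality, $\|B_lu_t\|^2$ is at least half the total variance with probability at least an absolute constant. Let $\Xi_t$ be the indicator of this event times $\min\{1,\sum_{j\in\mathcal I}\omega_j\}$.

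In a good period, $\min\{1,x\}\ge1-e^{-x}$ gives $\mathbb E[\Xi_t|\mathcal F_{t-2}]\ge c\min\{1,\alpha\Lambda/T\}$. The variable $\exp\sum_{t\in\mathcal T}(\frac12\mathbb E[\Xi_t|\mathcal F_{t-2}]-\Xi_t)$ has mean at most one. Hence

$$\mathbb P\Big(\sum_t\Xi_t<1\Big)\le\eta/4+\exp(1-c\min\{T,\alpha\Lambda\})\le\eta/2.\qquad\square$$

The next lemma yields both lower bounds.

**Lemma 4.** *Fix $\zeta>0$. There is $c_*>0$ with the following property for large $NT$. Let $k,\nu\ge1$ and $h\ge0$ be integers with $J=k\nu\ge(NT)^\zeta$. Let $a>0$ and $\Gamma=\exp(9a^2s_{h+1})$. If*

$$aJ^\mu\le c_*,\qquad hT\le c_*k,\qquad \Gamma a^2\Big(\frac{F_h}k+\frac{S_h}J+\frac{S_h}{k\sqrt J}\Big)\le c_*, \tag{6}$$

*then $\delta_{\rm I}\ge c_*a/\sqrt k$.*

*Proof.* Constants in this proof do not depend on $c_*$.

*Step 1: the prior.* Choose an integer $r\ge\max\{2,10/\zeta\}$. Let $\psi$ be smooth, supported in $(0,1)$ and orthogonal to polynomials of degree below $r$, with $\sup|\psi|=1$. Divide $[0,1]$ into $\nu$ consecutive blocks of $k$ equal cells. Independently in each block, pick a uniform cell and a uniform sign. Let $g$ equal $\pm a\psi$, rescaled to the chosen cell, and zero elsewhere. Set $\rho_1=0$, $f_2=0$ and $\gamma=0$.

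For small $c_*$ we have $g\in\mathcal H_\mu$, and $d(g)=a\|\psi\|/\sqrt k$. Let $\xi=g(x+\epsilon)/a$ for any $x$. Then $|\xi|\le1$ and $\mathbb P(\xi\ne0)\le1/k$. Taylor expansion of $\phi$ on each cell gives $|\mathbb E\xi|\le\varrho:=C(NT)^{-10}$. Hence, for all real $y$,

$$\log\mathbb Ee^{y\xi}\le\varrho|y|+2(\cosh y-1)/k. \tag{7}$$

*Step 2: the initial law.* Let $\mathbb P_g$ be the law of the chain started from $N(0,I)$ at time $-t_0$, where $t_0=\lceil2/\zeta\rceil$. Couple it with the stationary chain $\mathbb Y'_t$, maximally in each coordinate. Given the past, node $i$ disagrees with probability at most $a\sum_jw_{ij}\mathbf 1\{Y_{j,t-1}\ne Y'_{j,t-1}\}$. The chains thus agree from time zero onward, except with probability $Na^{t_0}=o(1)$.

We may therefore work with $\mathbb P_g$ and reveal all $T+t_0\le CT$ transitions. Let $L_g=d\mathbb P_g/d\mathbb P_0$. For an independent draw $g'$,

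$$L_gL_{g'}=L_{g+g'}\exp\sum_tg(X_t)^\top W^\top Wg'(X_t). \tag{8}$$

Under each of these laws, the coordinates of $X_t$ given $\mathcal F_{t-2}$ are independent normals with unit variance.

*Step 3: truncation.* Write $M=M_h$. For a uniformly random set of nodes $\mathcal I$, put

$$y_{lt}=8a\sum_{j\in\mathcal I}M_{jl}\,g(X_{jt}),\qquad\Psi_t=\frac2k\,\mathbb E_{\mathcal I}\sum_l(\cosh y_{lt}-1).$$

We have $0\le M_{jl}\le s_{h+1}$, $\sum_{j,l}M_{jl}\le N$ and $(M^2)_{ll}\le s_{h+1}F_h$. By (7) and $\cosh x-1\le x^2e^{|x|}/2$,

$$\log\mathbb E_g\cosh y_{lt}\le8\varrho\sum_jM_{jl}+64e^{8a^2s_{h+1}}a^4(M^2)_{ll}/k.$$

The last term is at most $64\Gamma a^2F_h/k\le64c_*$. Using $e^x-1\le2x$ on $[0,1]$, we obtain

$$\mathbb E_g\sum_t\Psi_t\le C\Gamma a^4F_h^2/k^2+o(1)\le Cc_*^2.$$

Let $\mathcal A_g$ be the event that $\sum_t\Psi_t\le c_*$ and that $g(X_{jt})=0$ for all $j\le h$ and all $t$. Then $\mathbb P_g(\mathcal A_g^c)\le Cc_*$. On $\mathcal A_g\cap\mathcal A_{g'}$, the exponent in (8) is $D+\sum_tO_t$, where

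$$D=\sum_t\sum_{j>h}s_j(gg')(X_{jt}),\qquad O_t=\sum_{j\ne l}M_{jl}\,g(X_{jt})g'(X_{lt}).$$

*Step 4: the off-diagonal part.* Observe that $2O_t=\mathbb E_{\mathcal I}\sum_{l\notin\mathcal I}y_{lt}\,g'(X_{lt})/a$. Apply Jensen's inequality in $\mathcal I$, and then apply (7) to the coordinates outside $\mathcal I$. This gives $\mathbb E_{g+g'}[e^{2O_t-\Psi_t}|\mathcal F_{t-2}]\le e^{8N\varrho}$. Iterating over $t$,

$$\mathbb E_{g+g'}\big[\mathbf 1_{\mathcal A_g}e^{2\sum_tO_t}\big]\le e^{c_*+o(1)}. \tag{9}$$

*Step 5: the diagonal part.* Let $\chi_b$ be the product of the signs in block $b$ if $g$ and $g'$ pick the same cell there, and zero otherwise. These variables are independent and symmetric, with $\mathbb E\chi_b^2=1/k$. Put $\chi^*=\max_b|\chi_1+\dots+\chi_b|$. Integration by parts gives $|\int gg'\phi(\cdot-x)|\le a^2\chi^*/J$ for every $x$. Using $e^x\le1+x+x^2e^{|x|}/2$ period by period,

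$$\mathbb E_{g+g'}e^{2D}\le\exp\Big(\lambda\chi^*+\lambda'\sum_b|\chi_b|\Big), \tag{10}$$

where $\lambda=Ca^2S_h/J$ and $\lambda'=C\Gamma\min\{a^2S_h,a^4F_h^2\}/J$. By (6), each of $\lambda$, $\lambda'$, $\lambda\sqrt{\nu/k}$ and $\lambda'\nu/k$ is at most $Cc_*$.

Doob's inequality gives $\mathbb E(\lambda\chi^*)^2\le4\lambda^2\nu/k$ and $\mathbb Ee^{2\lambda\chi^*}\le8e^{C\lambda^2\nu/k}$. Since $e^x\le1+xe^x$, it follows that $\mathbb Ee^{\lambda\chi^*}\le1+Cc_*$. Also, $\mathbb E\exp(\lambda'\sum_b|\chi_b|)\le e^{2\lambda'\nu/k}\le1+Cc_*$.

*Step 6: conclusion.* Let $\tilde L$ be the prior average of $L_g\mathbf 1_{\mathcal A_g}$. Step 3 gives $\mathbb E_0\tilde L\ge1-Cc_*$. Equations (8)–(10) and Cauchy–Schwarz give $\mathbb E_0\tilde L^2\le1+Cc_*$. The total variation distance from $\mathbb P_0$ to the mixture is at most $\mathbb E_0(1-\tilde L)_+\le C\sqrt{c_*}$. For small $c_*$, the two errors of any test therefore sum to more than $\eta$. □

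## B Proofs of the Main Theorems

### B.1 Proof of Theorem 1

Let $k_0$ minimize (3), and put $h=\lfloor k_0/T\rfloor$ and $\bar{\mathcal R}=\max\{\mathcal R,(NT)^{2\zeta}\}$. Define $a_0^2=k_0/\bar{\mathcal R}$ and $J_0=a_0^{-1/\mu}$. Each term of $R(k_0)$ is at most $\bar{\mathcal R}$. In order, the five terms give

$$J_0\ge k_0,\quad a_0^2s_{h+1}\le1,\quad a_0^2F_h\le k_0,\quad a_0^2S_h\le J_0,\quad a_0^2S_h\le k_0\sqrt{J_0}.$$

Moreover, $J_0^{2\mu+1}\ge k_0J_0^{2\mu}=\bar{\mathcal R}$. Apply Lemma 4 with exponent $2\zeta/(2\mu+1)$, taking $k=\lceil1/c_*\rceil k_0$, $\nu=\lceil J_0/k_0\rceil$ and $a=ca_0$. Since $J_0\le J\le CJ_0$, condition (6) holds for small $c$. Hence $\delta_{\rm I}\ge c\bar{\mathcal R}^{-1/2}$. □

### B.2 Proof of Theorem 2

*Step 1: noise bounds and size.* Let $Q_h=\sum_{t\in\mathcal T}\|W_h^\top u_t\|^2$. Under any parameter, with probability $1-o(1)$, the following hold for all $j$, $t$ and $h$:

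$$|w_j^\top\mathcal E_t|\le\ell\sqrt{s_j},\qquad\Big|\sum_{t\in\mathcal T}(\|W_h^\top e_t\|^2-\mathrm{tr}\,M_h)-Q_h\Big|\le Q_h/2+C\ell F_h. \tag{11}$$

For the second bound, the centered Gaussian quadratic form is subexponential at scale $F_h$. The cross term has conditionally Gaussian increments with total variance at most $4F_hQ_h$. Its exponential martingale with parameter $\pm1/(4F_h)$ gives the claim.

Under the null, Lemma 2 gives $\sum_t\|u_t\|^2\le\ell^2$, and hence $Q_h\le\ell^2F_h$, with probability $1-o(1)$. Then (11) rules out (R1) and (R2). In (R3), the $u_t$ contribute at most $\ell\Lambda\sqrt{S_h}$ to $U_2(v)$. The probability that the noise contribution exceeds $\Lambda^{3/2}\sqrt{S_h}/2$ while $V(v)\le\Lambda^2S_h$ is at most $2e^{-\Lambda/8}$. There are polynomially many candidates, so the size is $o(1)$.

*Step 2: choosing a scale.* Suppose that $\delta:=\|g\|\ge d(g)\ge\Lambda^{C_2}\mathcal R^{-1/2}$ for a large constant $C_2$. In particular, $\delta^2\ge1/(NT)$.

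For $a\in\{1,\frac12,\frac14,\dots\}$, let $J_a$ be the least power of two that is at least $\Lambda a^{-1/\mu}$. Among the $J_a$ equal cells, let $p(a)$ be the total length of those on which $\sup|g|\ge a$. Fix $a$ maximizing $a^2p(a)$, and write $p=p(a)$ and $J=J_a$. Then $p\ge1/J$. The partitions are nested and $p(2a)\le p/4$, where $p(2)=0$. Hence some cell has $\sup|g|\in[a,2a)$.

We have $\sup|g-P_Jg|\le CJ^{-\mu}\le Ca/\Lambda$. A polynomial of fixed degree exceeds, in absolute value, a fixed fraction of its supremum on half of an interval. So $|g|\ge ca$ and $|P_Jg|\ge ca$ on half of each cell counted by $p$. Also, $\delta^2\le4\sum_{a'}a'^2p(a')$, where the levels $a'<1/(NT)$ are negligible. Therefore

$$c\,pa^2\le\|P_Jg\|^2\le\delta^2\le C\ell\,pa^2. \tag{12}$$

In particular, $J\le NT$. Put $k=\lceil\Lambda/p\rceil$ and $h=\lfloor k/T\rfloor$, and write $M,S,F$ for $M_h,S_h,F_h$.

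*Step 3: detection by (R1) or (R2).* Suppose first that $a^2s_{h+1}>\Lambda^2$. Apply Lemma 3 with $\omega_j=\mathbf 1\{j\le h+1\}$, $\lambda=s_{h+1}$ and $B_l=w_l^\top/\sqrt{s_l}$ for $l\le h+1$. Its weight condition holds because $Tp(h+1)\ge pk\ge\Lambda$. By (11), (R1) occurs with probability at least $1-\eta/2-o(1)$.

Suppose next that $a^2s_{h+1}\le\Lambda^2$ and $pa^2F>\Lambda^3$. Apply Lemma 3 with the single matrix $W_h^\top$, $\lambda=\Lambda^2F/a^2$ and $\omega_j=(M^2)_{jj}/\lambda\le1$. Here $Tp\sum_j\omega_j=pa^2F/\Lambda^2\ge\Lambda$. We obtain $Q_h\ge c\Lambda^2F$, and so (R2) occurs with the same probability.

It remains to consider

$$a^2s_{h+1}\le\Lambda^2,\qquad pa^2F\le\Lambda^3. \tag{13}$$

Since $pk\le2\Lambda$ and $k\le4\Lambda^2a^{-1/\mu}$, the first three terms of $pa^2R(k)$ total at most $\Lambda^{4\mu+2}$. The last two are at most

$$2\Lambda\big(a^{2+1/\mu}S\big)^{\frac{2\mu}{2\mu+1}}\quad\text{and}\quad2\Lambda\big(pa^{2+1/(2\mu)}S\big)^{\frac{4\mu}{4\mu+1}}.$$

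On the other hand, (12) gives $pa^2R(k)\ge c\Lambda^{2C_2}/\ell$, and $a^{1/\mu}\le2\Lambda/J$. For large $C_2$, we conclude that

$$\text{(a) }\ a^2S\ge\Lambda^{20}J\qquad\text{or}\qquad\text{(b) }\ pa^2S\ge\Lambda^{20}\sqrt J. \tag{14}$$

*Step 4: the scores when (R2) does not occur.* Let $\mathcal G_t$ be generated by $\mathcal F_{t-2}$ and $(X_{jt})_{j\le h}$. For $t\in\mathcal T$, write

$$W_h^\top u_t=b_t+H\mathcal E_{t-1}+M\xi_t,\qquad\xi_t=g(X_t)-\mathbb E[g(X_t)|\mathcal G_t].$$

Here $b_t$ is $\mathcal G_t$-measurable, and $H$ is $W_h^\top(\Delta_1W+\Delta_2I)$ with its first $h$ columns set to zero.

By (12) and (13), $\mathbb E\sum_t\|M\xi_t\|^2\le\delta^2F^2\le C\ell\Lambda^3F$. If (R2) does not occur, (11) gives $Q_h\le4\Lambda F$. Outside an event of probability $o(1)$, it follows that $\sum_t\|b_t+H\mathcal E_{t-1}\|^2\le\Lambda^4F$.

Put $z_t=\|b_t\|^2+\|H\|_F^2$ and $\lambda=1/(\Lambda^4F)$. By (5),

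$$\mathbb E\prod_{t\in\mathcal T}e^{-\lambda\|b_t+H\mathcal E_{t-1}\|^2}(1+2\lambda z_t)^{1/2}\le1.$$

Thus, with probability $1-o(1)$, either (R2) occurs or

$$\sum_{t\in\mathcal T}z_t\le\Lambda^5F. \tag{15}$$

Center each summand of $U_i(v)$ given $\mathcal G_t$. Keep it only if the partial sum of the $z$'s through time $t$ is at most $\Lambda^5F$, which is a $\mathcal G_t$-measurable condition. Call the resulting martingale sum $G_i(v)$. On (15), Lemma 1 gives

$$U_i(v)=\int_0^1vg\,q_i+G_i(v)+O\big((NT)^{-10}\|v\|\big),\qquad q_i=\sum_{t\in\mathcal T_i}\sum_{j>h}s_j\,\phi(\cdot-m_{jt}). \tag{16}$$

To bound the variance, split $\tilde v(X_{jt})$ into its negligible mean and a centered part with variance at most $\Lambda\|v\|^2$. Up to constants, the conditional variances in period $t$ are bounded as follows.

* The term involving $b_t$ contributes $\Lambda\|v\|^2\|b_t\|^2$.
* The term involving $\mathcal E_t$ contributes $\Lambda\|v\|^2\,\mathrm{tr}\,M$.
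* The off-diagonal terms in $H$ and $M$ are uncorrelated across unordered pairs of nodes. They contribute $\Lambda\|v\|^2(\|H\|_F^2+\delta^2\|M\|_F^2)$, which also covers the terms arising from the mean of $\tilde v$.
* The diagonal terms are independent. They contribute the preceding amount plus $\sum_{j>h}s_j^2\int v^2g^2$.

Consequently, $\mathbb EG_1(v)^2$ is at most

$$\Sigma(v):=\Lambda^7S\|v\|^2+CT\sum_{j>h}s_j^2\int_0^1v^2g^2. \tag{17}$$

The same bound holds for $G_2(v)$ conditionally on the data through $\mathcal T_1$.

We always have $|q_i|,|q_i'|\le S$. By (2) and Markov's inequality, $q_1,q_2\ge cS$ on $[0,1]$ with probability at least $1-\eta/2$. We work on this event and on (15). For either type of candidate $v$, Lemma 1 gives $\mathbb EV(v)\le2\Lambda S$, so $V(v)\le\Lambda^2S$ with probability $1-o(1)$.

*Step 5: case (a) of (14).* Take a cell with $\sup|g|\in[a,2a)$. Some basis function $v$ on it has $|\int vg|\ge ca/\sqrt J$. Since $q_2$ varies by at most $S/\Lambda$ on the cell,

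$$\Big|\int vg\,q_2\Big|\ge cSa/\sqrt J\ge c\Lambda^{10}\sqrt S.$$

By (13), $\Sigma(v)\le\Lambda^7S+Ca^2s_{h+1}S\le2\Lambda^7S$. Thus (R3) occurs outside a further event of probability $o(1)$.

*Step 6: case (b) of (14).* Let $\theta_i=P_J(gq_i)$, so that $\|\theta_i\|\le S\delta$. Replacing $q_i$ by its cell averages changes $\theta_i$ by at most $S\delta/J$. Since $J\ge\Lambda$, (12) gives

$$\langle\theta_1,\theta_2\rangle\ge cS^2\delta^2/\ell.$$

View $\Sigma$ as an operator on $\mathcal V_J$. Its first part has Frobenius norm at most $C\Lambda^7S\sqrt J$, and its second part has trace at most $CF^2J\delta^2$. By (12)–(14), $\sqrt J\le C\Lambda^{-20}S\delta^2$ and $F\sqrt J\le\Lambda^{-17}S$. Therefore $\|\Sigma\|_F\le\Lambda^{-12}S^2\delta^2$.

Conditioning on the data through $\mathcal T_1$ gives $\mathbb E\langle G_1,G_2\rangle^2\le\|\Sigma\|_F^2$. For the mixed terms, use

$$\langle G_i,\theta_{i'}\rangle=q_{i'}(0)\,G_i(P_Jg)+\int_0^1q_{i'}'(x)\,G_i\big(P_J(g\mathbf 1_{[x,1]})\big)\,dx.$$

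The arguments of $G_i$ are nonrandom, so $\mathbb E|\langle G_i,\theta_{i'}\rangle|\le2S\delta\|\Sigma\|_F^{1/2}\le2\Lambda^{-6}S^2\delta^2$.

It follows from (16) that $\langle U_1,U_2\rangle\ge cS^2\delta^2/\ell$ outside an event of probability $o(1)$. By (17), $\|U_1\|^2=O_p(S^2\delta^2+\Lambda^7SJ)$. Hence, outside another such event,

$$U_2\big(U_1/\|U_1\|\big)^2\ge\ell^{-3}\min\Big\{S^2\delta^2,\ \frac{S^3\delta^4}{\Lambda^7J}\Big\}\ge\Lambda^{19}S,$$

and (R3) occurs.

In every case the type II error is at most $\eta/2+o(1)$, which proves the upper bound. The last assertion of the theorem follows from Theorem 1, because $\mathcal R\ge1$ and $\zeta$ is arbitrary. □

### B.3 Proof of Theorem 3

(i) Put $\zeta=1/(20\mu)$. Since $\sum_js_j\le N$, some integer $h\in[N^\zeta,N^{2\zeta}]$ satisfies $s_{h+1}\le CN/(h\log N)$. In Lemma 4, take

$$k=\lceil T/c_*\rceil h,\qquad\nu=h,\qquad a^2=c\,h\log^2N/N,$$

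with $c$ so small that $\Gamma\le N^{\zeta/8}$.

The row sums of $W_h$ are at most one, and its column sums are at most $\sqrt{Ns_{h+1}}\le N/\sqrt h$. Hence $\|M_h\|_{op}\le N/\sqrt h$ and $F_h\le\sqrt T\,Nh^{-1/4}$. The last expression in (6) is then at most $C\Gamma h^{-1/4}\log^2N=o(1)$. Also, $aJ^\mu\le CN^{-1/4}\log N=o(1)$. Lemma 4 gives $\delta_{\rm I}\ge c(\log N)/\sqrt N$.

(ii) Since $f_2$ is 1-Lipschitz, its binned average is within $1/K_j$ of $\int_0^1f_2$. Given $X$, the noise in $\bar Y_j$ is $N(0,\sigma_j^2)$. So, with probability at least $1-2/N$, all retained hubs satisfy

$$\Big|\bar Y_j-f_1(X_j)-\bar Z_j^\top\gamma-\int_0^1f_2\Big|\le r_j.$$

The intercept absorbs the integral, and hence the size is at most $2/N$. On the same event, acceptance implies that the constraints

$$\mathcal C_j:\quad|g(X_j)-\rho X_j-\bar Z_j^\top b|\le2r_j$$

have a common solution $(\rho,b)$. For a discarded hub, take $\mathcal C_j$ to be vacuous. We show that a common solution is unlikely.

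*Good hubs.* Write $m=m_1$. Call hub $j$ good if it is retained, $|m_j|\le L$ and $r_j\le C_3\tau_j$. It has at least $c_0\tau_j^{-2}\log N$ exclusive followers. By (2), at least half of them have $|m_i|\le L$, with probability at least $1-C/L^2$. In that case, each bin count has conditional mean at least $c\tau_j^{-1}\log N$, with $c$ depending on $L$.

By Chernoff's bound, all counts exceed half this amount, except with probability $K_jN^{-c/\tau_j}=o(1)$ uniformly in $j$. Then $\sigma_j^2\le C\tau_j^2/\log N$. We can thus choose $L$ and $C_3\ge1$ so that each hub is good with probability at least $1-\eta/32$.

*Violation probabilities.* Condition on $\mathcal F_{-1}$ and on the non-hub coordinates of $X$. This fixes $r_j$, $\bar Z_j$ and the set of good hubs, and leaves the hub values $X_j\sim N(m_j,1)$ independent.

Let $x_1,x_2,x_3$ be independent and uniform on $[0,1]$, and let $D$ be the determinant with rows $(1,x_i,g(x_i))$. Expanding $D^2$ shows that $\mathbb ED^2$ is six times the Gram determinant of $(1,x,g)$. Thus $\mathbb ED^2=d(g)^2/2$. Also, $|D|\le2\max_i|g(x_i)-f(x_i)|$ for every affine $f$, and in particular $|D|\le2$.

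For a good hub, any fixed $(\rho,b)$ therefore violates $\mathcal C_j$ with conditional probability at least

$$\pi_j=\tfrac13\phi(L+1)\,\mathbb P(|D|>4C_3\tau_j).$$

Counting the $j$ for which $4C_3\tau_j<|D|$ gives

$$\pi:=\sum_{j\le N_0}\pi_j\ge\tfrac13\phi(L+1)\Big(\frac{N\,d(g)^2}{32C_3^2\log^2N}-1\Big). \tag{18}$$

*Sampling.* Let $\mathcal I$ be an independent, uniformly random set of hubs. If its constraints are feasible, let $v(\mathcal I)$ count the other constraints violated by their minimum-norm solution. Otherwise put $v(\mathcal I)=0$.

For $j\notin\mathcal I$, the sets $\mathcal I$ and $\mathcal I\cup\{j\}$ are equally likely. So $\mathbb Ev(\mathcal I)$ is the expected number of $j\in\mathcal I$ whose deletion changes the solution or restores feasibility. By Helly's theorem in $\mathbb R^{1+d_Z}$, some subset of at most $d_Z+2$ constraints has the same solution as $\mathcal I$, or is infeasible if $\mathcal I$ is. Every such $j$ belongs to this subset. Hence $\mathbb Ev(\mathcal I)\le d_Z+2$.

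The hub values outside $\mathcal I$ are conditionally independent of the solution. Thus

$$d_Z+2\ge\mathbb E\Big[\mathbf 1\{\mathcal I\text{ feasible}\}\sum_{j\notin\mathcal I,\ j\text{ good}}\pi_j\Big].$$

By Markov's inequality, the hubs that are not good carry more than $\pi/8$ with probability at most $\eta/4$. By Chebyshev's inequality, $\sum_{j\notin\mathcal I}\pi_j<\pi/4$ with probability at most $4/\pi$. Outside these events, the displayed sum is at least $\pi/8$. Feasibility of all the constraints implies feasibility of $\mathcal I$, so

$$\mathbb P(\text{accept})\le\frac2N+\frac\eta4+\frac{4+8(d_Z+2)}\pi.$$

By (18), this is below $\eta/2$ when $d(g)\ge C(\log N)/\sqrt N$ with $C$ large. □

## C Additional Calculations

### C.1 Proof of Corollary 1

(i) Here $\|M_h\|_{op}\le C$. Hence $s_j\le C$, $F_h\le C\sqrt{S_0}$ and $R(1)\le CS_0^{4\mu/(4\mu+1)}$. Also, $S_h\ge S_0-Ck$, so each $k$ has $S_h\ge S_0/2$ or $k\ge cS_0$. Thus $\mathcal R\asymp S_0^{4\mu/(4\mu+1)}$.

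(ii) The matrix $M_0$ is diagonal, and $s_j$ is the in-degree of node $j$.

Let $\beta\le1$. Then $R(1)\le N^{o(1)}(N^\beta+N^{4\mu/(4\mu+1)})$. For $k\le\sqrt N$, we have $ks_{h+1}\ge N^{\beta-o(1)}$ and $S_h\ge cN$. For larger $k$, $k^{2\mu+1}\ge N$. So $\mathcal R=N^{\max\{\beta,\,4\mu/(4\mu+1)\}+o(1)}$.

Let $\beta>1$. For $k\le cN^{1/\beta}$, we have $ks_{h+1}\asymp S_h\asymp Nk^{1-\beta}$. By $F_h\le S_h$ and Young's inequality, $R(k)\asymp k^{2\mu+1}+Nk^{1-\beta}$ in this range. The minimum has order $N^{(2\mu+1)/(2\mu+\beta)}$, and the first term of (3) excludes larger $k$.

(iii) The upper bound follows from $\mathcal R\le R(1)$. For the lower bound, take the network of (ii) with $\beta=1$. If $k<T$, then $F_h\ge c\sqrt TN/\log N$ and $S_h=NT$. If $T\le k\le T\sqrt N$, then $ks_{h+1}\ge cNT/\log N$. If $k>T\sqrt N$, then $k^{2\mu+1}\ge NT$. □

### C.2 The example in Remark 2

Fix $T$. Let $q$ be a large prime, and let $N\asymp q^{4\mu+2}$ be a multiple of $q(q+1)$. Identify $q^2$ of the nodes with the points of the affine plane over $\mathbb F_q$. Every node follows the $q$ points of one line that does not contain it. The first network uses the lines of one parallel class equally often. The second uses all lines equally often.

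In both networks, all out-degrees are $q$, the points have in-degree $N/q$, and the other nodes have in-degree zero. For $h\le q^2/2$, both have $s_{h+1}\asymp q^{4\mu-1}$ and $S_h\asymp q^{4\mu+1}$. However, $F_h\asymp q^{4\mu+1/2}$ in the first and $F_h\asymp q^{4\mu}$ in the second. For larger $h$, $k^{2\mu+1}\ge cq^{4\mu+2}$. Hence $\mathcal R\asymp q^{4\mu+1/2}$ for the first network and $\mathcal R\asymp q^{4\mu}$ for the second. □
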